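# High-Dimensional MVDR Beamforming: Exact Limits under Communication Constraints in Gaussian Spiked Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—The minimum variance distortionless response (MVDR) beamformer of Yang, McKay and Couillet reduces the training data to a few eigenpairs before it uses the steering vector. We determine how much is gained when this reduction may depend on the steering vector. One unit holds the snapshots of an $N$-sensor array and another holds the steering vector. Over any number of rounds, the second unit sends $R$ bits per sensor, receives $o(N^2)$ bits, and then outputs a beamformer. We assume Gaussian data, a sample size proportional to $N$, finitely many distinct and known spikes away from the phase transition, known steering overlaps, and uniformly random eigenvectors, so that no array manifold is available. For every $R$ we prove an explicit asymptotic lower bound on the output power. One message in each direction attains it whenever the reply budget grows faster than $N$. When all spikes are above the transition, the bound at $R=0$ is the power achieved by Yang, McKay and Couillet. As $R$ grows, it converges exponentially fast to the optimum over all data-based beamformers in this model.

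**Index Terms**—MVDR beamforming, spiked covariance model, random matrix theory, interactive communication, lower bounds.

## I. INTRODUCTION

An adaptive array preserves a signal of interest (SoI) while suppressing interference whose statistics must be learned from data. The MVDR beamformer [2] does this optimally when the covariance matrix is known. When the numbers of sensors and snapshots are comparable, substituting the sample covariance matrix (SCM) causes a substantial loss [3], which regularization reduces [4].

Yang, McKay and Couillet [1] exploited the fact that a few sources in white noise produce a spiked covariance matrix. They retain the leading sample eigenvectors, flatten the remaining spectrum, and optimize one weight per eigenvector. These weights depend on the steering vector, unlike the shrinkers designed for rotation-invariant losses [5]. The retained vectors do not, so the data can be summarized before the steering vector is supplied.

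The optimization in [1] is over a prescribed family, and leaves open what other methods can achieve. In the related problem of linear regression, optimal spectral filters use the whole spectrum [6], [7], but these are also optima within a class. Cheng, Chen and Song [8] give a lower bound for all beamformers, with the array size fixed and the sample size growing. Miolane [9] gives high-dimensional limits for low-rank estimation under product priors. Those limits do not cover side information produced by an arbitrary code.

We place the snapshots and the steering vector in separate units and count the bits that they exchange. The method of [1] sends no steering information and receives a few vectors. We allow $R$ bits per sensor of steering information, any $o(N^2)$ bits in return, and unlimited interaction and computation. For the Gaussian spiked model with unstructured eigenvectors (Assumption 1), we obtain a lower bound for every $R$ and attain it when the reply budget is superlinear in $N$. The optimal beamformer has the form in [1], with different weights and one added correction vector.

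To our knowledge, this tradeoff has not been determined before. Our construction uses the binning of Wyner and Ziv [10]. Two-way source coding [11] and coding with distortion side information [12] are well studied for memoryless sources. Here the side information is an eigenbasis with order $N^2$ parameters, and the problem does not split into independent coordinates. The two bit scales, $N$ and $N^2$, also occur in the asymmetric communication bounds of Miltersen *et al.* [13], which determine orders of magnitude.

The difficulty lies in the lower bound. An entropy argument alone would let the steering unit spend its bits on the most useful sample eigenvectors. We show that, in effect, every protocol adds the same precision along all bulk eigenvectors. Such a resolvent form for a posterior covariance is familiar from adaptive mean-field theory [14]. Our proof combines change of measure [15], Gaussian pinning [16], and integration by parts on the unitary group [17]. To make the last tool applicable, we smooth the protocol tree by nested norms, reminiscent of the recursion in spin-glass bounds [18].

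## II. BACKGROUND

### A. Array signal model

We normalize the noise power to one. The $n$ snapshots are independent $\mathcal{CN}(0,C)$ vectors with SCM $S$. The covariance matrix and the steering vector are

$$C=I_N+VTV^H,\qquad a=V\alpha. \tag{1}$$

Here $V=[v_1,\dots,v_m]$ has orthonormal columns, $T=\operatorname{diag}(t_1,\dots,t_m)$, and $\alpha=(\sqrt{k_1},\dots,\sqrt{k_m})^T$ with $\sum_i k_i=1$. A beamformer is a vector $h$ with $h^Ha=1$, and its output power is $\rho(h)=h^HCh$.

If the data contain an SoI of power $p_1$, as in [1], the output signal-to-interference-plus-noise ratio is $p_1/(\rho-p_1)$. For SoI-free data it is $p_1/\rho$. That case is covered by taking $t_m=0$, with $v_m$ along the part of $a$ outside the interference subspace.

**Assumption 1.**

a) $N,n\to\infty$ with $N/n\to c\in(0,\infty)$.

b) The parameters $m,t_i,k_i$ are fixed and known, $t_1>\dots>t_m\ge0$, and no $t_i$ equals $\sqrt c$.

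c) $V$ is uniformly distributed over matrices with orthonormal columns.

**Remark 1.** Part c) describes methods which, like the algorithm of [1], make no use of the array geometry. Our lower bounds do not apply to methods that exploit a known manifold.

### B. Beamforming with limited communication

A *data unit* holds the snapshots and a *steering unit* holds $a$. They share randomness that is independent of both. An *$(A,B)$-protocol* is a binary tree in which each internal node belongs to one unit, and that unit selects the next branch from its own input. Every path contains at most $A$ steering nodes and at most $B$ data nodes. At a leaf, the steering unit outputs $h$. All maps are measurable and otherwise arbitrary.

## III. OPTIMAL BEAMFORMING AT A GIVEN STEERING RATE

### A. Spiked covariance models

Let $\lambda_1\ge\dots\ge\lambda_N$ and $u_1,\dots,u_N$ be the eigenvalues and eigenvectors of $S$. Let $\mu$ be the Marčenko–Pastur law of ratio $c$, including its atom at zero if $c>1$. Let $r$ be the number of $t_i$ above $\sqrt c$. For $i\le r$ put

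$$\lambda_i^\circ=(1+t_i)(1+c/t_i),\qquad s_i=\frac{1-c/t_i^2}{1+c/t_i},$$

and put $s_i=0$ for $i>r$. On $\operatorname{supp}\mu$ define

$$\varphi_i(\lambda)=\frac{c(1+t_i)}{(1+t_i)(t_i+c)-t_i\lambda},\qquad \Phi=\operatorname{diag}(\varphi_i),\qquad \phi=\alpha^T\Phi\alpha .$$

Each $\varphi_i$ is bounded and bounded away from zero.

We use two known facts, which hold in probability for bounded continuous $f$. First [19],

$$\lambda_i\to\lambda_i^\circ\ \ (i\le r),\qquad \max_{i>r}\operatorname{dist}(\lambda_i,\operatorname{supp}\mu)\to0,\qquad \tfrac1N\operatorname{tr}f(S)\to\int f\,d\mu. \tag{2}$$

Second,

$$V^Hf(S)V\to\int f\,\Phi\,d\mu+\operatorname{diag}\big(s_1f(\lambda_1^\circ),\dots,s_rf(\lambda_r^\circ),0,\dots,0\big). \tag{3}$$

This is the Stieltjes inversion of $V^H(S-\zeta I)^{-1}V\to-\zeta^{-1}(I+\underline m(\zeta)(I+T))^{-1}$, where $\underline m$ is the Stieltjes transform of $c\mu+(1-c)\delta_0$ [20]; see also [6], [21].

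When a continuous function on $\operatorname{supp}\mu$ is applied to $S$, we extend it continuously so that it vanishes near the $\lambda_i^\circ$.

With $D=(I+T)^{-1}$ and $\Theta=I-D$, the definition of $\Phi$ gives

$$\Phi(\lambda')^{-1}-\Phi(\lambda)^{-1}=(\lambda-\lambda')\Theta/c. \tag{4}$$

### B. The rate–power curve and the lower bound

For $\gamma\ge0$ define

$$R(\gamma)=\int\log_2(1+\gamma\phi)\,d\mu,\qquad G_\gamma=\int(\Phi^{-1}+\gamma\alpha\alpha^T)^{-1}d\mu. \tag{5}$$

The rate $R(\gamma)$ increases continuously from $0$ to $\infty$. Since $0\prec G_\gamma\preceq G_0=\operatorname{diag}(1-s_i)$, the matrix $L=(G_\gamma^{-1}-\Theta)^{-1}$ is positive definite. Define $\bar\rho(\gamma)$ by

$$\frac1{\bar\rho(\gamma)}=\alpha^TD\alpha-\min_{z\in\mathbb R}\ \alpha^T(D-zI)L(D-zI)\alpha. \tag{6}$$

The first term is the reciprocal output power of the beamformer that knows $C$. From now on $z$ denotes the minimizer, and we set

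$$z=\frac{\alpha^TLD\alpha}{\alpha^TL\alpha},\qquad \beta=G_\gamma^{-1}L(D-zI)\alpha. \tag{7}$$

**Theorem 1.** [Lower bound] *Let Assumption 1 hold and fix $\gamma\ge0$. If $A/N\to R(\gamma)$ and $B/N^2\to0$, then every sequence of $(A,B)$-protocols satisfies*

$$\mathbb P\big(\rho(h)<\bar\rho(\gamma)-\delta\big)\to0\qquad\text{for every }\delta>0.$$

*Proof:* See Appendix A.

### C. A matching construction

An *$\eta$-partition* is a finite family of disjoint intervals $I_j$ whose union is a neighborhood of $\operatorname{supp}\mu$. Each interval has length at most $\eta$, positive $\mu$-mass, and a $\mu$-null boundary. We take $\eta$ small enough that the intervals stay away from the $\lambda_i^\circ$. Let $\Pi_j$ be the spectral projector of $S$ on $I_j$, and $N_j$ its rank.

---

**Algorithm 1** Two-message beamformer with parameters $\gamma,\eta$

The units share $\lceil N(1+\gamma)^N\rceil$ independent codewords, uniform on the sphere of radius $\sqrt{1+\gamma}$ in $\mathbb C^N$. Each has an independent uniform $A$-bit label.

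1) The steering unit finds the first codeword $y$ with $|a^Hy|^2\ge\gamma$ and sends its label.

2) The data unit identifies $y$ as the codeword with that label which satisfies
$$\|\Pi_jy\|^2\le(1+\eta)\int_{I_j}(1+\gamma\phi)\,d\mu\quad\text{for all }j. \tag{8}$$
It returns quantized copies of $u_1,\dots,u_r$ and $f_\gamma(S)y$, where $f_\gamma=\sqrt\gamma\,\alpha^T\Phi\beta/(1+\gamma\phi)$.

3) The steering unit outputs $h=g/(a^Hg)$, where
$$g=za+\sum_{i\le r,\ k_i>0}\frac{\beta_i}{\sqrt{k_i}}\,u_iu_i^Ha+\frac{y^Ha}{|y^Ha|}\,f_\gamma(S)y. \tag{9}$$

If a step fails, the output is $a$. For $\gamma=0$, only the eigenvectors are sent and the last term is omitted.

---

**Theorem 2.** [Attainability] *Let Assumption 1 hold and fix $\gamma\ge0$. If $A/N\to R(\gamma)$ and $B/N\to\infty$, there are $(A,B)$-protocols with at most one message in each direction for which $\rho(h)\to\bar\rho(\gamma)$ in probability.*

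*Proof:* See Appendix B.

Thus $(R(\gamma),\bar\rho(\gamma))$ is the exact tradeoff throughout $N\ll B\ll N^2$. In this range, neither longer replies nor further rounds improve the limit.

### D. The two ends of the curve

Put $\nu_i=k_ic/t_i^2$ for $i\le r$ and $\nu_i=k_i$ for $i>r$. Let $\psi=\sum_i\nu_it_i/\sum_i\nu_i$.

**Theorem 3.** [Room for improvement] *Let Assumption 1 hold. The function $\bar\rho$ is nonincreasing, and the following statements hold.*

*a) The value $\bar\rho(0)$ is attained by $h\propto(I+\sum_{i\le r}w_iu_iu_i^H)a$, where*
$$w_i=\frac{t_i+c}{t_i^2+t_i}(\psi-t_i). \tag{10}$$

*b) If all $t_i>\sqrt c$ and at least two $k_i$ are positive, then $\bar\rho(\gamma)<\bar\rho(0)$ for every $\gamma>0$.*

*c) As $\gamma\to\infty$, $\bar\rho(\gamma)=\bar\rho(\infty)+O(2^{-R(\gamma)})$. Even without a communication constraint, every rule based on the snapshots and $a$ satisfies $\mathbb P(\rho(h)<\bar\rho(\infty)-\delta)\to0$ for all $\delta>0$.*

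*Proof:* See Appendix C.

**Remark 2.** When all $t_i>\sqrt c$, (10) is the limit of the weights in [1, Theorem 2]. That beamformer is therefore asymptotically optimal among all protocols with $A=o(N)$ and $B=o(N^2)$. Unless $a$ is an eigenvector of $C$, any positive steering rate improves on it.

**Remark 3.** The exponent 2 in Theorem 1 cannot be increased. If $B/N^2\to\infty$, the data unit can send the matrix $f_\gamma(S)$ with $o(1)$ error in operator norm, using a net of a norm ball. The steering unit then evaluates (9) for any $\gamma$ with $A=0$.

## IV. NUMERICAL EXAMPLE

Consider one interferer and SoI-free data, so that $m=2$ and $t_2=0$. Put $\theta=t_1/(1+t_1)$ and $\tilde\gamma=\gamma k_1/(1+\gamma k_2)$. Schur complements reduce (5) and (6) to

$$\frac1{1+\tilde\gamma+x}=\int\frac{d\mu}{\varphi_1^{-1}+\tilde\gamma},\qquad \frac1{\bar\rho}=1-\theta k_1-\frac{\theta^2k_1k_2}{1-\theta k_2+k_2x},$$

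where the first equation defines $x$. The table evaluates these limiting formulas for $c=25$, $t_1=6$ and $k_1=1/4$.

| $\gamma$ | 0 | 1/4 | 1 | 4 | $\infty$ |
|---|---|---|---|---|---|
| $R$ (bits per sensor) | 0 | 0.32 | 0.98 | 2.29 | $\infty$ |
| $\bar\rho$ | 2.25 | 2.12 | 2.06 | 2.03 | 2.01 |

The matched filter has power $2.5$, and knowledge of $C$ would give $1.27$. Only about $0.5$ dB of the gap between $\bar\rho(0)$ and the latter value can be recovered from data. A third of a bit per sensor recovers more than half of that amount.

## V. CONCLUSION

Under Assumption 1, we have determined the least output power attainable at each steering rate when the reply budget is superlinear and subquadratic in $N$. The spiked-model design of [1] lies at one end of this curve, and the unrestricted optimum lies at the other. The exact tradeoffs for $B$ proportional to $N$ or to $N^2$ are not determined here. Nor have we treated spikes exactly at the transition or partially known array manifolds.

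## APPENDIX A: PROOF OF THEOREM 1

Throughout, $K$ denotes constants independent of $N$. A sequence of events is *negligible* if its probabilities are at most $e^{-\kappa N}$ for some $\kappa>0$ and all large $N$.

### A. An algebraic lemma

**Lemma 1.** *In (1), suppose that $V=\hat V+E$ with $\hat V^HE=0$ and $E^HE=G_\gamma$. Then $g=za+\hat V\beta$ satisfies*
$$Cg=a-E\beta,\qquad g^HCg=a^Hg=1/\bar\rho(\gamma)>0. \tag{11}$$
*Every beamformer with $E^Hh\in\mathbb C\,G_\gamma\alpha$ has $\rho(h)\ge\bar\rho(\gamma)$.*

*Proof:* Write $G=G_\gamma$. By (7),
$$\alpha^TG\beta=0,\qquad z\alpha+\beta-\Theta G\beta=D\alpha.$$
Since $V^Hg=z\alpha+(I-G)\beta$,
$$Cg=V\big[(I+T)(z\alpha+\beta)-TG\beta\big]-E\beta=a-E\beta.$$
Next, $g^HE\beta=z\alpha^TG\beta=0$, so $g^HCg=g^Ha$. Moreover,
$$a^Hg=z+\alpha^T\beta=\alpha^TD\alpha-\alpha^T(D-zI)G\beta,$$
which equals (6). Also $a^HCg=1$, so $g\ne0$. Finally, the condition on $h$ gives $h^HE\beta=0$ and hence $h^HCg=1$. The Cauchy–Schwarz inequality completes the proof. ∎

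Differentiating (6) at its minimizer gives

$$\frac{d}{d\gamma}\frac1{\bar\rho(\gamma)}=-\beta^T\frac{dG_\gamma}{d\gamma}\beta=\int\frac{(\alpha^T\Phi\beta)^2}{(1+\gamma\phi)^2}\,d\mu. \tag{12}$$

In particular, $\bar\rho$ is nonincreasing.

### B. The posterior law of the spikes

Write $S=U\Lambda U^H$, choosing $U$ uniformly among the eigenbases. By unitary invariance, $U$ is Haar distributed and independent of $\Lambda$. Since $C^{-1}=I-V\Theta V^H$, the density of $V$ given the data is

$$p_U(V)\propto\exp\big(n\operatorname{tr}\Theta V^HSV\big),$$

with a normalizing constant that depends only on $\Lambda$.

Call a deterministic sequence of spectra *regular* if it satisfies (2) and every fixed deviation from (3) is negligible under $p_U$. The probability of such a deviation does not depend on $U$.

There are sets $\mathcal G_N$, with $\mathbb P(\Lambda\in\mathcal G_N)\to1$, such that every sequence chosen from them is regular. Indeed, for smooth compactly supported $f$, the entries of $V^Hf(S)V$ are $O(n^{-1/2})$-Lipschitz functions of the whitened snapshots. Gaussian concentration makes fixed deviations negligible. By Markov's inequality they remain negligible given $\Lambda$, outside a set of vanishing probability. A diagonal argument over countably many functions and tolerances yields $\mathcal G_N$. By approximation, regularity also covers the indicators of the intervals in an $\eta$-partition.

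**Lemma 2.** *Let the spectra be regular and $V\sim p_U$.*

*a) Let $b:\operatorname{supp}\mu\to\mathbb C^m$ be continuous with $\alpha^T\Phi b=0$, and let $\delta>0$. The event*
$$\Big|y(a)^H\sum_ib_i(S)v_i\Big|>\delta$$
*is negligible, uniformly over $U$ and over measurable maps $y$ with $\|y\|\le1$.*

*b) Fix an $\eta$-partition and a vector $\hat a$. Put $x_j=\min\{1,\|\Pi_j(a-\hat a)\|^2/\|\Pi_ja\|^2\}$. For any $\bar x_j\in(0,1]$,*
$$\mathbb P(x_j\le\bar x_j\text{ for all }j)\le e^{m\eta n}\prod_j\bar x_j^{N_j-1}.$$

*Proof:* Let $O$ act by independent Haar unitaries on the ranges of the $\Pi_j$, and as the identity elsewhere. Let $p'$ be the density of $OV$. Since $\|O^HSO-S\|\le\eta$, we have $p_U\le e^{m\eta n}p'$.

Under $p'$, the directions of the $\Pi_ja$ are independent and uniform. The squared sine of the angle between a uniform direction in $\mathbb C^d$ and a fixed line has distribution function $x^{d-1}$. For a line containing $\Pi_j\hat a$, this squared sine is at most $x_j$. This proves b).

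For a), constants will not depend on $\eta$. Outside a negligible event under $p_U$,
$$\Big\|V^H\Pi_jV-\int_{I_j}\Phi\,d\mu\Big\|\le\eta\,\mu(I_j)\quad\text{for all }j. \tag{13}$$
Pick $\lambda_{(j)}\in I_j\cap\operatorname{supp}\mu$, and let $d_j$ be the component of $\Pi_jVb(\lambda_{(j)})$ orthogonal to $\Pi_ja$. For small $\eta$, (13) gives
$$|a^H\Pi_jVb(\lambda_{(j)})|\le K\eta\mu(I_j),\qquad \|\Pi_ja\|^2\ge\mu(I_j)/K,\qquad \|d_j\|^2\le K\mu(I_j).$$
The discarded components thus have total squared norm at most $K\eta^2$. By continuity of $b$, we get $\|\sum_ib_i(S)v_i-\sum_jd_j\|\le\delta/2$ for small $\eta$ and large $N$.

The law $p'$, the event (13) and the vector $a$ are all preserved by independent rotations within the blocks that fix each $\Pi_ja$. Under these rotations, $\sum_jy^Hd_j$ is a sum of independent centered sub-Gaussian variables. Its variance proxy is at most
$$K\sum_j\frac{\|\Pi_jy\|^2\|d_j\|^2}{N_j-1}\le\frac KN.$$
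So the event in a), intersected with (13), has $p_U$-probability at most $4e^{m\eta n-\delta^2N/K}$. Choosing $\eta$ small proves a). ∎

### C. Smoothing the protocol

Put $\ell=\min\{\rho(h),\bar\rho(\gamma)\}$. It suffices to show $\liminf\mathbb E\ell\ge\bar\rho(\gamma)$. We make three reductions.

- Replacing $h$ by $a$ when $\|h\|^2>1+t_1$ decreases $\rho$, so we assume $\|h\|^2\le1+t_1$.
- Since $S$ is sufficient, the data unit can simulate the snapshots from $S$. Fixing all randomness then gives a deterministic protocol with inputs $S$ and $a$, at a cost of $o(1)$ in $\mathbb E\ell$.
- We fix $\Lambda\in\mathcal G_N$ with $\mathbb E[\ell\mid\Lambda]\le\mathbb E\ell+o(1)$, and condition on it from now on.

Choose $\epsilon=\epsilon_N\to0$ so slowly that $B\le\epsilon^4N^2$ and $q:=\epsilon^2N\ge1$.

For a node $\tau$, let $\mathcal V_\tau$ be the set of $V$ consistent with the steering bits on the path to $\tau$. Delete the nodes for which this set is null. At a leaf, $h$ and $\ell$ are functions of $V$ alone, and we set
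$$Z_\tau(U)=\int_{\mathcal V_\tau}e^{-\epsilon N\ell}\,p_U(V)\,dV.$$
At an internal node with children $\tau'$, set
$$Z_\tau=\Big(\sum_{\tau'}Z_{\tau'}^{\zeta_\tau}\Big)^{1/\zeta_\tau},\qquad \zeta_\tau=\begin{cases}1&\text{at steering nodes},\\ q&\text{at data nodes}.\end{cases}$$
These functions are smooth and positive. Let $o$ be the root. At a data node, $Z_\tau$ dominates the value of the child chosen by the original protocol. Hence
$$Z_o(U)\ge\mathbb E[e^{-\epsilon N\ell}\mid U]\ge e^{-\epsilon N\mathbb E[\ell\mid U]}. \tag{14}$$

Define a law $\mathbb Q$ in four steps.

1) Draw $U$ with density proportional to $Z_o^q$.
2) Walk to a leaf $M$ with transition probabilities $(Z_{\tau'}/Z_\tau)^{\zeta_\tau}$.
3) Draw $V$ from the normalized integrand of $Z_M$, and put $\tilde V=[V,h]$.
4) Draw $\sigma$ uniformly from $[0,\epsilon]$ and set $Y=\sqrt{\sigma N}\,\tilde V+W$, where $W$ has independent standard complex Gaussian entries.

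We compare $\mathbb Q$ with a law $\mathbb Q_0$ having the same marginal for $(U,\sigma)$. Under $\mathbb Q_0$, we draw $V\sim p_U$ and the steering unit follows its original rule. The data unit randomizes with the transition probabilities above, and $Y=W$.

Let $\pi_s$ and $\pi_d$ be the products of the transition probabilities of step 2 at the steering and data nodes on the path. Telescoping gives $\pi_s\pi_d^{1/q}=Z_M/Z_o$. Under $\mathbb Q_0$, the density of $(M,V)$ given $U$ is $\pi_d\mathbf 1_{\mathcal V_M}p_U$. For the marginals of $(U,M,V)$, therefore,
$$\ln\frac{d\mathbb Q}{d\mathbb Q_0}=-\epsilon N\ell-\ln Z_o+\frac1q\ln\frac1{\pi_d}. \tag{15}$$

Each data bit has conditional entropy at most $\ln2$, so $\mathbb E_{\mathbb Q}\ln(1/\pi_d)\le B\ln2$. Weighting by $Z_o^q$ increases the mean of $\ln Z_o$, so (14) gives $\mathbb E_{\mathbb Q}\ln Z_o\ge-\epsilon N\mathbb E\ell$. The $\mathbb Q$-mean of (15) is nonnegative, and thus
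$$\mathbb E_{\mathbb Q}\ell\le\mathbb E\ell+\epsilon. \tag{16}$$

The same estimates bound that mean by $K\epsilon N$. Including $Y$ adds at most $K\epsilon N$, so $\mathrm{KL}(\mathbb Q\|\mathbb Q_0)=o(N)$. Every event $\mathcal E$ satisfies $\mathbb Q(\mathcal E)\le(\mathrm{KL}+\ln2)/\ln(1/\mathbb Q_0(\mathcal E))$. Consequently,
$$\mathcal E\text{ negligible under }\mathbb Q_0\quad\Longrightarrow\quad\mathbb Q(\mathcal E)\to0. \tag{17}$$

Let $\langle\cdot\rangle$ denote conditional expectation under $\mathbb Q$ given $\mathcal F=(U,M,\sigma,Y)$. Write
$$[\hat V,\hat h]=\langle\tilde V\rangle,\qquad \tilde E=[E,\,h-\hat h]=\tilde V-\langle\tilde V\rangle,\qquad \Sigma=\langle\tilde E\tilde E^H\rangle.$$

For a bounded real random vector observed in standard Gaussian noise at signal-to-noise ratio $s$, the posterior covariance $\Sigma_s$ obeys $\frac d{ds}\mathbb E\operatorname{tr}\Sigma_s=-\mathbb E\|\Sigma_s\|_F^2$ [16], [22]. Apply this to the real coordinates of $\tilde V$ given $(U,M)$, and integrate over $\sigma$. We obtain
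$$\mathbb E_{\mathbb Q}\|\Sigma\|_F^2\le\frac K{\epsilon N}\to0. \tag{18}$$
In particular,
$$\mathbb E_{\mathbb Q}\|y^H\tilde E\|^2\to0\quad\text{for uniformly bounded }\mathcal F\text{-measurable vectors }y. \tag{19}$$

### D. Integration by parts

For anti-Hermitian $J$, let $\partial_J$ differentiate along $U\mapsto e^{sJ}U$ with $(M,V,\sigma,Y)$ fixed. Extend it complex-linearly in $J$, and define $\nabla$ by $\partial_J\chi=\operatorname{tr}(J\nabla\chi)$. Then $\partial_Jf(S)=[J,f(S)]$, and
$$P:=\nabla\ln p_U=n[S,V\Theta V^H]$$
has rank at most $2m$ and norm $O(N)$. Let $P_{\rm tot}$ be the gradient of the logarithm of the joint density of $\mathbb Q$. We first show that
$$\mathbb E_{\mathbb Q}\|P_{\rm tot}\|_F^2\le KqN^2. \tag{20}$$

Differentiating the recursion shows that $\nabla\ln Z_\tau$ is the $\mathbb Q$-mean of $P$ given $U$ and a visit to $\tau$. These gradients along the path, followed by $P$ itself, form a martingale. Let $\Delta_0=\nabla\ln Z_o$ and let $\Delta_1,\Delta_2,\dots$ be the increments. The definition of $\mathbb Q$ gives
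$$P=\sum_j\Delta_j,\qquad P_{\rm tot}=\sum_j\zeta_j\Delta_j.$$
The coefficients $\zeta_j\in\{1,q\}$ are predictable, the first being $q$ and the last $1$. Orthogonality of the increments and invariance of Haar measure yield
$$\mathbb E_{\mathbb Q}\|P_{\rm tot}\|_F^2\le q\,\mathbb E_{\mathbb Q}\operatorname{tr}(P_{\rm tot}^HP)=-q\,\mathbb E_{\mathbb Q}\sum_J\partial_J^2\ln p_U.$$
Here $J$ runs over an orthonormal basis of the anti-Hermitian matrices. Since $\sum_J[J,[J,S]]=2\operatorname{tr}(S)I-2NS$, this proves (20), regardless of the number of rounds.

Put $\Omega_N(f)=\tilde E^Hf(S)\tilde E$, $\tilde\Theta=\Theta\oplus0$ and $\mu(f)=\int f\,d\mu$.

**Lemma 3.** *For real polynomials $f,g$, the matrix*
$$\mu(g)\Omega_N(f)-\mu(f)\Omega_N(g)+\tfrac1c\big[\Omega_N(\lambda g)\tilde\Theta\,\Omega_N(f)-\Omega_N(g)\tilde\Theta\,\Omega_N(\lambda f)\big] \tag{21}$$
*tends to zero in $L^2(\mathbb Q)$.*

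*Proof:* Let $e,e'$ be columns of $\tilde E$. Let $\chi$ be the complex conjugate of the entry of (21) in the row of $e'$ and the column of $e$. Abbreviate $f(S),g(S)$ to $f,g$, and put $F=fee'^Hg$. Both $\chi$ and $\|F\|$ are bounded. With $J_{ij}$ the matrix units, invariance of Haar measure gives
$$\mathbb E_{\mathbb Q}\Big[\sum_{i,j}\partial_{J_{ij}}(\chi F_{ij})+\chi\operatorname{tr}(FP_{\rm tot})\Big]=0. \tag{22}$$
We evaluate each term up to errors that are $o(N)$ in $L^1(\mathbb Q)$.

*Derivatives of $f$ and $g$.* Use $\sum_{i,j}(X_1J_{ij}X_2)_{ij}=\operatorname{tr}X_1\operatorname{tr}X_2$. The contribution is
$$\chi\big[\operatorname{tr}(g)\,e'^Hfe-\operatorname{tr}(f)\,e'^Hge\big].$$

*Derivatives of $e$ and $e'^H$.* The unnormalized density of $V$ given $\mathcal F$ depends on $U$ only through $p_U$. Thus $\partial_Je=-\langle e\operatorname{tr}(JP)\rangle$, and likewise for $e'^H$. The contribution is
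$$-\chi\,e'^Hg\langle Pfe\rangle-\chi\langle e'^HgP\rangle fe.$$
The bracketed vectors are $\mathcal F$-measurable and have norm $O(N)$, so this is $o(N)$ by (19).

*Derivative of $\chi$.* The contribution is $\partial_J\chi$ evaluated at $J=F$. For bounded $J$, the preceding formula bounds the derivatives of $\tilde E$ and $\tilde E^H$ by $KN\|\Sigma\|^{1/2}$. So this term is at most $K(1+N\|\Sigma\|^{1/2})=o(N)$.

*The last term.* Since $P_{\rm tot}-P$ depends only on $(U,M)$, we have $P_{\rm tot}=\langle P_{\rm tot}\rangle+P-\langle P\rangle$. Using two conditionally independent copies and Cauchy–Schwarz,
$$\|\langle\chi ee'^H\rangle\|_F^2\le K\big\langle|e_1^He_2|\,|e_1'^He_2'|\big\rangle\le K\|\Sigma\|_F^2.$$
By (18) and (20),
$$\big|\mathbb E_{\mathbb Q}\,\chi\operatorname{tr}(F\langle P_{\rm tot}\rangle)\big|\le K\sqrt{qN^2/(\epsilon N)}=K\sqrt\epsilon\,N.$$
For the remainder, expand
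$$P-\langle P\rangle=n\big[S,\ E\Theta E^H+\hat V\Theta E^H+E\Theta\hat V^H-\langle E\Theta E^H\rangle\big].$$
By (18) and (19), the last three summands contribute $o(N)$. The first contributes $n\chi\,e'^Hg[S,E\Theta E^H]fe$.

Dividing (22) by $N$ now gives $\mathbb E_{\mathbb Q}|\chi|^2\to0$. ∎

### E. Passage to the limit

Consider the matrix-valued spectral measure of $S$ with respect to the $2m+2$ columns of $[\langle\tilde V\rangle,\tilde E]$. It has bounded mass and bounded support. Every subsequence therefore has a further subsequence along which it converges in law under $\mathbb Q$. The following statements hold almost surely for any such limit.

By (19), the cross measure between $\langle\tilde V\rangle$ and $\tilde E$ vanishes, and $\tilde E$ has no mass at the outliers. By regularity and (17), the measure of $V$ is given by (3). Hence $E$ has a $\mu$-density $\Omega$ with $0\preceq\Omega\preceq\Phi$, and $\hat V$ has density $\Phi-\Omega$ on $\operatorname{supp}\mu$. By Cauchy–Schwarz, the cross measure of $h-\hat h$ with $E$ also has a density, a row vector $\omega$. Lemma 3 gives, for $\mu\otimes\mu$-almost all $(\lambda,\lambda')$,
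$$\Omega(\lambda)-\Omega(\lambda')=\frac{\lambda-\lambda'}c\,\Omega(\lambda)\Theta\,\Omega(\lambda'), \tag{23}$$
$$\omega(\lambda)-\omega(\lambda')=\frac{\lambda-\lambda'}c\,\omega(\lambda)\Theta\,\Omega(\lambda'). \tag{24}$$

Under $\mathbb Q_0$, condition on $U,\sigma,Y$ and on the random choices at all data nodes. Then $V\sim p_U$, and $M$ is a function of $a$ with at most $2^A$ values. This has two consequences.

First, the columns of $\hat V$ and the vector $h-\hat h$ are bounded functions of $a$. Apply Lemma 2a) and (17), taking $b$ to be a polynomial times a column of $I-\alpha\alpha^T\Phi/\phi$. It follows that $\omega$ and the rows of $\Phi-\Omega$ are multiples of $\alpha^T\Phi$ almost everywhere. Since $\Phi-\Omega\succeq0$,
$$\Omega=\Phi-\vartheta\,\Phi\alpha\alpha^T\Phi\quad\text{for a scalar function }\vartheta\ge0. \tag{25}$$

Second, $\hat a=\hat V\alpha$ lies in a list of at most $2^A$ vectors. Take an $\eta$-partition with $1/\eta$ an integer. Apply Lemma 2b), with a union bound over the list and over $\bar x_j\in\{\eta,2\eta,\dots,1\}$. Outside a negligible event,
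$$\sum_j\mu(I_j)\ln\frac1{\min\{1,x_j+\eta\}}\le R(\gamma)\ln2+(m/c+1)\eta.$$
By (17) this holds in the limit, with $x_j=\int_{I_j}\alpha^T\Omega\alpha\,d\mu\big/\int_{I_j}\phi\,d\mu$. Let $\eta\to0$. Lebesgue differentiation and Fatou's lemma give
$$\int\log_2\frac{\phi}{\alpha^T\Omega\alpha}\,d\mu\le R(\gamma). \tag{26}$$

In particular, $\alpha^T\Omega\alpha=\phi(1-\vartheta\phi)>0$ almost everywhere. So (25) can be inverted:
$$\Omega^{-1}=\Phi^{-1}+\gamma'\alpha\alpha^T,\qquad \gamma'=\frac{\vartheta}{1-\vartheta\phi}\ge0.$$
Equation (23) says that $\Omega(\lambda')^{-1}-\Omega(\lambda)^{-1}=(\lambda-\lambda')\Theta/c$. Comparison with (4) shows that $\gamma'$ does not depend on $\lambda$, although it may be random. Now (26) reads $R(\gamma')\le R(\gamma)$, so $\gamma'\le\gamma$.

Since $\alpha^T\Omega=\alpha^T\Phi/(1+\gamma'\phi)$, we may write $\omega=\kappa(\lambda)\alpha^T\Omega$. Substituting in (24) and using (23) gives $(\kappa(\lambda)-\kappa(\lambda'))\alpha^T\Omega(\lambda')=0$. So $\kappa$ is constant too.

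The limiting Gram matrix therefore satisfies
$$\hat V^HE=0,\qquad E^HE=G_{\gamma'},\qquad h^HE=\kappa\,\alpha^TG_{\gamma'}.$$
Apply Lemma 1 to vectors realizing this Gram matrix. The limiting output power is at least $\bar\rho(\gamma')\ge\bar\rho(\gamma)$. Hence $\mathbb E_{\mathbb Q}\ell\to\bar\rho(\gamma)$, and (16) completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 2

By continuity of $\bar\rho$ and a diagonal argument, it suffices to analyze Algorithm 1 when $\gamma=0$ or $\lim A/N>R(\gamma)$. All limits below are in probability. For $\gamma=0$, the terms involving $y$ are absent.

A codeword satisfies $|a^Hy|^2\ge\gamma$ with probability $(1+\gamma)^{-(N-1)}$, so step 1 succeeds with probability tending to one. Given success, the threshold is exceeded by more than $\delta\in(0,1)$ with probability $(1-\delta)^{N-1}$. The phase-corrected codeword is therefore
$$y_0:=\frac{y^Ha}{|y^Ha|}\,y=\sqrt\gamma\,a+\xi+o(1),$$
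where $\xi$ is uniform on the unit sphere of $a^\perp$ given $V$ and the data. We have $\xi^Hf(S)\xi\to\int f\,d\mu$ and $\xi^Hf(S)V\to0$. With (3), this shows that $y$ passes (8) with probability tending to one.

The squared coordinate moduli of a uniform unit vector in $\mathbb C^N$ are uniform on the simplex. After one coordinate is omitted, their density is $(N-1)!$. Also, $d$ nonnegative coordinates with sum at most $x$ occupy volume $x^d/d!$. By Stirling's formula, for regular spectra the expected number of codewords passing (8) is at most
$$\exp\Big\{N\sum_j\mu(I_j)\ln\frac{(1+\eta)\int_{I_j}(1+\gamma\phi)\,d\mu}{\mu(I_j)}+o(N)\Big\}.$$
The sum tends to $R(\gamma)\ln2$ as $\eta\to0$. Each codeword other than $y$ has the transmitted label with probability $2^{-A}$. For small fixed $\eta$, step 2 therefore identifies $y$ with probability tending to one. Sending $r+1$ bounded vectors to accuracy $\delta$ takes $O(N\log(1/\delta))$ bits, so $B/N\to\infty$ allows the quantization error to vanish.

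Define $\hat V$ by
$$\hat v_i=\mathbf 1_{\{i\le r\}}u_iu_i^Hv_i+\Big(\frac{\sqrt{\gamma k_i}\,\varphi_i}{1+\gamma\phi}\Big)(S)\,y_0, \tag{27}$$
and put $E=V-\hat V$. By (3), both $V^H\hat V$ and $\hat V^H\hat V$ tend to
$$\operatorname{diag}(s_i)+\int\frac{\gamma\,\Phi\alpha\alpha^T\Phi}{1+\gamma\phi}\,d\mu=I-G_\gamma.$$
Hence $\hat V^HE\to0$ and $E^HE\to G_\gamma$, and (11) holds up to $o(1)$.

If $i\le r$ and $k_i>0$, then (3) gives $u_iu_i^Hv_i=u_iu_i^Ha/\sqrt{k_i}+o(1)$. If $k_i=0$, the $i$-th row of $G_\gamma$ vanishes off the diagonal, so $\beta_i=0$. Thus (9) equals $za+\hat V\beta+o(1)$, and $\rho(h)\to\bar\rho(\gamma)$. ∎

## APPENDIX C: PROOF OF THEOREM 3

Monotonicity was shown in (12).

a) At $\gamma=0$ the matrix $L$ is diagonal. Its entries are $c(1+t_i)/t_i^2$ for $i\le r$ and $1+t_i$ otherwise. So (7) gives $z=1/(1+\psi)$, and $\beta_i=z\sqrt{k_i}\,w_i$ for $i\le r$. The claim follows from (9) and Appendix B, since $u_i^Ha\to0$ when $k_i=0$.

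b) At $\gamma=0$ we have $\alpha^T\Phi\beta=z\sum_ik_iw_i\varphi_i$. The rational functions $\varphi_i$ have distinct poles $\lambda_i^\circ$, so they are linearly independent. At most one $w_i$ vanishes. Hence (12) is strictly positive at $\gamma=0$.

c) We first check that $\beta$ is bounded uniformly in $\gamma$. We have
$$\|G_\gamma\alpha\|=\Big\|\int\frac{\Phi\alpha}{1+\gamma\phi}\,d\mu\Big\|\le K\alpha^TG_\gamma\alpha\le K\alpha^TL\alpha.$$
Also $L\alpha=(I-G_\gamma\Theta)^{-1}G_\gamma\alpha$ and $\|G_\gamma\Theta\|\le\|\Theta\|<1$. So $z$ is bounded, and so is $\beta=(I-\Theta G_\gamma)^{-1}(D-zI)\alpha$.

The derivative (12) is therefore $O((1+\gamma)^{-2})$, which gives $\bar\rho(\gamma)-\bar\rho(\infty)=O((1+\gamma)^{-1})$. Jensen's inequality gives $2^{R(\gamma)}\le1+\gamma$, proving the first claim.

Now let $h$ be any rule based on the snapshots and $a$. As before, we may assume $\|h\|^2\le1+t_1$. Fix $\gamma>0$, and define $\hat V$ and $E$ by (27), using an auxiliary vector $y_0=\sqrt\gamma\,a+\xi$. Decompose
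$$\beta=b+\alpha f,\qquad f=\alpha^T\Phi\beta/\phi,$$
so that $\alpha^T\Phi b=0$. The matrix $E$ has vanishing projection on the outlier eigenvectors. Hence (27) gives
$$E\beta=\sum_ib_i(S)v_i+f(S)E\alpha+o(1).$$
Given the snapshots and any randomness in the rule, $h$ is a function of $a$. By Lemma 2a), its inner product with the first term tends to zero. The function $f$ is bounded uniformly in $\gamma$, and $\|E\alpha\|^2\to\alpha^TG_\gamma\alpha\le1/\gamma$. By (11), with $g=za+\hat V\beta$,
$$|h^HCg|\ge1-K\gamma^{-1/2}-o(1),$$
where $K$ does not depend on $\gamma$. For large $\gamma$, Cauchy–Schwarz gives $\rho(h)\ge(1-K\gamma^{-1/2})^2\bar\rho(\gamma)-o(1)$ in probability. Letting $\gamma\to\infty$ completes the proof. ∎
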